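# On the Carathéodory Number of the Convex Hull in Box-Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

Quadratic programming over the unit box amounts to linear optimisation over a convex set $QPB_n$ of dimension $N=n(n+3)/2$. Burer and Letchford showed that this set has a face which is a copy of the Boolean quadric polytope. That face has co-dimension $n$. We show that, for every $n\ge 17$, some *facet* of $QPB_n$ is a polytope. It follows that, for these $n$, the Carathéodory number of $QPB_n$ is exactly $N$. This closes a gap of $n-1$ between the known bounds for the degree-two moment problem on the box. For $7\le n\le 16$, we show that the number is $N-1$ or $N$. We also determine, for every $n$, the largest finite number of optimal solutions when the quadratic being minimised has at most one positive eigenvalue. It exceeds $2^n$ precisely when $n\ge7$.

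**Keywords:** non-convex quadratic programming — facets — Carathéodory number — truncated moment problem.

## 1 Introduction

A *box-constrained quadratic program* asks for the minimum of a quadratic function over $[0,1]^n$. If each product $x_ix_j$ is given its own coordinate $y_{ij}$, the objective becomes linear, and the feasible region can be replaced by

$$QPB_n=\operatorname{conv}\mathcal S,\qquad \mathcal S=\{(x,y):\ x\in[0,1]^n,\ y_{ij}=x_ix_j\ (1\le i\le j\le n)\}.$$

Burer & Letchford [5] proved that $QPB_n$ has dimension $N=n(n+3)/2$ and that $\mathcal S$ is its set of extreme points. Further results can be found in [1, 2].

Although $QPB_n$ is not a polytope, it was shown in [5] that one of its faces is a copy of the Boolean quadric polytope $BQP_n$. This face has dimension $N-n$ and $2^n$ vertices. We ask how much larger a face can be while remaining a polytope.

The question is tied to the *Carathéodory number* $\kappa_n$. This is the least $k$ such that every point of $QPB_n$ is a convex combination of at most $k$ points of $\mathcal S$. Equivalently, it is the number of atoms in the box needed, in the worst case, to match the mean and covariance of a distribution on the box. The best bounds that we know of are

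$$N-n+1\ \le\ \kappa_n\ \le\ N. \tag{1}$$

Our main result is an explicit facet of $QPB_n$ that is a polytope, for every $n\ge17$. It shows that the upper bound in (1) is exact for these $n$.

The paper is organised as follows. Section 2 recalls earlier work, and Section 3 develops two tools. In Section 4, we construct polytopal faces of co-dimension two (for $n\ge7$) and one (for $n\ge17$). Section 5 draws the consequences for $\kappa_n$ and for cubature. In Section 6, we give a sharp bound on the number of vertices, for faces induced by quadratics with at most one positive eigenvalue. Section 7 lists some open questions.

Throughout, $\binom t2$ denotes $t(t-1)/2$ for any real $t$. For a set $G$ of indices, we write $\phi_G(x)=\sum_{i\in G}x_i(1-x_i)$.

## 2 Background from the Literature

### 2.1 Faces and zero sets

By a *quadratic* we mean a polynomial $f(x)=x^TQx+d^Tx+\gamma$, where the symmetric matrix $Q$ may be zero. We call $Q$ the *matrix* of $f$. The valid linear inequalities for $QPB_n$ correspond to the quadratics that are non-negative on the box.

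Given such an $f$, let $Z$ be its set of zeros in the box. The face induced by $f$ is the convex hull of the points of $\mathcal S$ with $x\in Z$. All of these points are extreme [5, Lemma 2], so the face is a polytope if and only if $Z$ is finite. We then call it *polytopal*.

If $Z\neq\emptyset$, the co-dimension of the face equals the dimension of the space of quadratics that vanish on $Z$. In particular, a non-zero $f$ induces a facet when its multiples are the only such quadratics.

### 2.2 The Boolean face and the known facets

The copy of $BQP_n$ found in [5, Proposition 6] is induced by $\sum_i x_i(1-x_i)$. No larger polytopal face can come from a convex or concave quadratic. Indeed, when $Z$ is finite, a convex $f$ has at most one zero, and a concave $f$ has only binary zeros. We must therefore look in the indefinite class of [5, Section 6].

For $n\ge2$, none of the facets found in [5] is polytopal. The zero set of $x_i(1-x_i)$ contains a facet of the box. The zero set of any facet inherited from $BQP_n$ contains an edge of the box [5, Corollary 2]. The more recent inequalities of Anstreicher & Puges [2] induce faces of $QPB_3$ that are neither facets nor polytopes.

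### 2.3 Bounds on the Carathéodory number

The Fenchel–Bunt theorem states that each point in the convex hull of a connected subset of $\mathbb R^N$ is a convex combination of at most $N$ points of that subset (see [10], and also [7, Proposition 4.1]). This gives the upper bound in (1).

Lower bounds come from the following principle, used by di Dio & Schmüdgen [8] for moment problems and by Bomze *et al.* [3] for completely positive matrices.

**Lemma 1** *If $QPB_n$ has a polytopal face of dimension $m$, then $\kappa_n\ge m+1$.*

**Proof.** Any representation of a point of the face uses only vertices of the face. There are finitely many sets of at most $m$ vertices, and each has a convex hull of dimension less than $m$. These hulls cannot cover the face. $\square$

Lower bounds for the box have been obtained from grids by di Dio & Schmüdgen [9] and di Dio & Kummer [7]. In degree two the grid is $\{0,1\}^n$, which gives the lower bound in (1).

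For a simplex in $\mathbb R^n$ with $n\ge5$, the upper bound $N$ is known *not* to be attained. The corresponding number is the largest cp-rank of a matrix of order $n+1$, and this is at most $N-3$ [13].

## 3 Two Tools

In this section, we give a way to certify that a quadratic is non-negative with finitely many zeros, and a way to compute the dimension of the resulting face.

### 3.1 Strengthening a Boolean quadric inequality

Suppose that a quadratic $q$ is non-negative on $\{0,1\}^n$. For an edge of the box running from $p$ to $p+e_i$, we write

$$\alpha=\sqrt{q(p)},\qquad \beta=\sqrt{q(p+e_i)}.$$

**Lemma 2** *Let $q$ be a quadratic, with matrix $Q$, that is non-negative on $\{0,1\}^n$. Let $\tau_1,\dots,\tau_n>0$ be such that*

- *$\alpha+\beta\ge\tau_i$ on every edge in direction $i$;*
- *$|Q_{ij}|>\tau_i\tau_j$ for all $i\ne j$.*

*Then*

$$f(x)=q(x)+\sum_{i=1}^n(Q_{ii}-\tau_i^2)\,x_i(1-x_i)$$

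*is non-negative on the box and has finitely many zeros there. They are the binary zeros of $q$, together with the point $p+\frac{\alpha}{\alpha+\beta}e_i$ on each edge having $\alpha,\beta>0$ and $\alpha+\beta=\tau_i$.*

**Proof.** The matrix of $f$ has diagonal entries $\tau_i^2$ and off-diagonal entries $Q_{ij}$. All of its $2\times2$ principal submatrices are therefore indefinite. Hence no minimiser of $f$ has two fractional coordinates, and all minimisers lie on edges of the box.

The functions $f$ and $q$ agree at binary points. Thus, along an edge,

$$\begin{aligned}f(p+te_i)&=\alpha^2(1-t)+\beta^2t-\tau_i^2t(1-t)\\&=\big(\alpha(1-t)-\beta t\big)^2+\big((\alpha+\beta)^2-\tau_i^2\big)\,t(1-t).\end{aligned}$$

Both terms are non-negative. For $0<t<1$, they both vanish exactly when $\alpha+\beta=\tau_i$ and $t=\alpha/(\alpha+\beta)$. $\square$

The first step of this proof is the boundary argument of [5, Subsection 6.3], applied to two variables at a time.

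### 3.2 Symmetric zero sets

Suppose that the indices are partitioned into $r$ *groups*, each with at least two members. Let $\sigma(x)\in\mathbb R^r$ be the vector of group sums.

**Lemma 3** *Let $Z\subset[0,1]^n$ be invariant under permutations within groups, and let each of its points have at most one fractional coordinate. Suppose that:*

*(i) for each group, some point of $Z$ has a fractional coordinate in that group;*

*(ii) for each group, the vectors $\sigma(x)$, over the points $x\in Z$ having both a 0 and a 1 in that group, affinely span $\mathbb R^r$;*

*(iii) for any disjoint pairs $\{i,j\}$ and $\{k,l\}$, each lying within a group, some $x\in Z$ has $x_i\ne x_j$ and $x_k\ne x_l$.*

*Then every quadratic that vanishes on $Z$ has the form $P(\sigma(x))+\sum_G m_G\,\phi_G(x)$, where $P$ is a quadratic, the $m_G$ are scalars and the sum is over the groups.*

**Proof.** Let $g$ vanish on $Z$, and let $i\ne j$ lie in one group. Let $g'$ be obtained from $g$ by exchanging $x_i$ and $x_j$. Then $g-g'=(x_i-x_j)\,\ell(x)$, where $\ell$ is affine and symmetric in $x_i$ and $x_j$. The function $\ell$ vanishes on $Z'=\{x\in Z:x_i\ne x_j\}$.

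Take a pair $\{k,l\}$ as in (iii). Exchanging $x_k$ and $x_l$ preserves $Z'$, so (iii) forces these two variables to have the same coefficient in $\ell$. Hence

$$\ell(x)=L(\sigma(x))+\lambda(x_i+x_j)$$

for some affine $L$ and scalar $\lambda$.

The points in (ii) can be permuted so that $(x_i,x_j)=(0,1)$. Therefore $L\equiv-\lambda$, and $\ell(x)=\lambda(x_i+x_j-1)$. The point in (i) can be permuted so that $x_i$ is fractional and $x_j$ is binary. Therefore $\lambda=0$.

Thus $g$ is invariant under all permutations within groups. Such a quadratic is a linear combination of the constant 1, the group sums, products of two group sums, and the sums $\sum_{i\in G}x_i^2$. $\square$

## 4 Polytopal Faces of High Dimension

We now apply Lemma 2 to quadratics built from terms $\binom u2$, where $u$ is an affine function with integer coefficients. Such terms are the basis of the inequalities of Boros & Hammer [4]. Quadratics that are determined by their integer zeros also appear in the theory of Delaunay polytopes (see [6]).

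### 4.1 A face of co-dimension two

**Proposition 1** *For $n\ge7$, $QPB_n$ has a polytopal face of dimension $N-2$.*

**Proof.** Take groups $B$ and $C$, of sizes $n-3$ and $3$, with sums $b$ and $c$. Let

$$u=b+2c-4,\qquad q=15\tbinom u2+1.$$

At a binary point, $q$ equals 1 if $u\in\{0,1\}$, equals 16 if $u\in\{-1,2\}$, and is at least 46 otherwise. Set $\tau_i=2$ on $B$ and $\tau_i=5$ on $C$. For pairs of type $BB$, $BC$ and $CC$, the entries $Q_{ij}$ are $15/2$, $15$ and $30$, while the products $\tau_i\tau_j$ are $4$, $10$ and $25$. So Lemma 2 applies, and the zeros are of three kinds:

| $u$ | $\phi_B$ | $\phi_C$ | values of $(b,c)$ include |
|---|---|---|---|
| $2/5$ | $0$ | $4/25$ | $(4,\frac15),\ (2,\frac65),\ (0,\frac{11}5)$ |
| $1/2$ | $1/4$ | $0$ | $(\frac52,1)$ |
| $3/5$ | $0$ | $4/25$ | $(3,\frac45),\ (1,\frac95)$ |

Condition (i) of Lemma 3 is clear. Condition (ii) holds for both groups because of the non-collinear points $(2,\frac65)$, $(\frac52,1)$ and $(1,\frac95)$. Condition (iii) holds because of $(2,\frac65)$. Every quadratic vanishing on the zeros can therefore be written as

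$$P_0(u)+c\,P_1(u)+\delta c^2+m_B\phi_B+m_C\phi_C,$$

with $P_0$ quadratic and $P_1$ affine.

The first row of the table gives $\delta=0$ and $P_1(2/5)=0$. The third row then gives $P_1(3/5)=0$, so $P_1\equiv0$. The remaining conditions prescribe $P_0$ at three points, in terms of $m_B$ and $m_C$. The space of solutions thus has dimension two. $\square$

### 4.2 A facet

To reach co-dimension one, we need a more rigid zero set. We obtain it from a *difference* of two Boros–Hammer terms.

Let $n\ge17$. Take groups $A$, $B$ and $C$, of sizes $9$, $n-13$ and $4$. Let $k=\lfloor(n-16)/2\rfloor$, so that $0\le k\le|B|-4$. Define

$$a=\sum_{i\in A}x_i,\qquad b=\sum_{i\in B}x_i-k,\qquad c=\sum_{i\in C}x_i,$$

$$v=12-a-b-2c,\qquad u=a-7v.$$

(The shift $k$ matters only in Section 6.) Our quadratic is

$$f^*=\binom u2-14\binom v2+\big(17-2\sqrt7\big)\,\phi_A+\frac{27}2\,\phi_B+21\,\phi_C. \tag{2}$$

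We first prove validity. Let $\theta=\sqrt7/(1+\sqrt7)$.

**Lemma 4** *The quadratic $f^*$ is non-negative on the box. It has finitely many zeros there, each with at most one fractional coordinate. The zeros include points of all of the following types:*

| fractional coordinate | $(u,v)$ | $(a,b,c)$ |
|---|---|---|
| none | $(0,0)$ | $(0,4,4)$ |
| none | $(1,0)$ | $(1,3,4)$ |
| none | $(0,1)$ | $(7,4,0),\ (7,2,1),\ (7,0,2)$ |
| none | $(1,1)$ | $(8,3,0),\ (8,1,1)$ |
| in $A$ | $(8\theta-6,\ 2-\theta)$ | $(8+\theta,2,0),\ (8+\theta,0,1)$ |
| in $B$ | $(-\frac32,\frac32)$ | $(9,\frac32,0)$ |
| in $C$ | $(0,\frac97)$ | $(9,0,\frac67)$ |
| in $C$ | $(-3,\frac{12}7)$ | $(9,1,\frac17)$ |

**Proof.** We apply Lemma 2 to $q=\binom u2-14\binom v2$, with

$$\tau_i=1+\sqrt7\ \text{ on }A,\qquad\tau_i=2\ \text{ on }B,\qquad\tau_i=7\ \text{ on }C.$$

Raising a variable in $A$, $B$ or $C$ by one changes $(u,v)$ by $(8,-1)$, $(7,-1)$ or $(14,-2)$, respectively. The entries of the matrix $Q$ of $q$, including the diagonal ones, are therefore as follows:

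| groups of $i$ and $j$ | $AA$ | $AB$ | $AC$ | $BB$ | $BC$ | $CC$ |
|---|---|---|---|---|---|---|
| $Q_{ij}$ | $25$ | $21$ | $42$ | $35/2$ | $35$ | $70$ |
| $\tau_i\tau_j$ | $8+2\sqrt7$ | $2+2\sqrt7$ | $7+7\sqrt7$ | $4$ | $14$ | $49$ |

We have $Q_{ij}>\tau_i\tau_j$ in all cases. Moreover, the differences $Q_{ii}-\tau_i^2$ are the last three coefficients in (2).

At a binary point, $a\in\{0,\dots,9\}$ and $v$ is an integer. The values of $q$ for $-2\le v\le3$ are:

| $v\ \backslash\ a$ | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 |
|---|---|---|---|---|---|---|---|---|---|---|
| $3$ | 189 | 168 | 148 | 129 | 111 | 94 | 78 | 63 | 49 | 36 |
| $2$ | 91 | 77 | 64 | 52 | 41 | 31 | 22 | 14 | 7 | 1 |
| $1$ | 28 | 21 | 15 | 10 | 6 | 3 | 1 | **0** | **0** | 1 |
| $0$ | **0** | **0** | 1 | 3 | 6 | 10 | 15 | 21 | 28 | 36 |
| $-1$ | 7 | 14 | 22 | 31 | 41 | 52 | 64 | 77 | 91 | 106 |
| $-2$ | 49 | 63 | 78 | 94 | 111 | 129 | 148 | 168 | 189 | 211 |

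Each column has constant second difference 35, and is increasing outwards at both ends. So $q>49$ in all rows that are not shown. Hence $q\ge0$ at binary points, with equality exactly when $(u,v)\in\{0,1\}^2$. This gives the first four types of zero.

We now examine the edges.

- **Direction in $A$.** The edge leads from $(a,v)$ to $(a+1,v-1)$. From $(8,2)$ to $(9,1)$ we have $\alpha=\sqrt7$ and $\beta=1$, which gives a zero with fractional coordinate $\theta$. On all other edges, $\alpha^2+\beta^2\ge14>(1+\sqrt7)^2$.

- **Direction in $B$.** The edge leads from $(a,v)$ to $(a,v-1)$. From $(9,2)$ to $(9,1)$ we have $\alpha=\beta=1$, which gives a zero with fractional coordinate $1/2$. On all other edges, $\alpha^2+\beta^2\ge7>2^2$.

- **Direction in $C$.** The edge leads from $(a,v)$ to $(a,v-2)$. From $(9,3)$ to $(9,1)$ we have $(\alpha,\beta)=(6,1)$, and from $(9,2)$ to $(9,0)$ we have $(\alpha,\beta)=(1,6)$. These give zeros with fractional coordinates $6/7$ and $1/7$. On any other edge, either one end has $q\ge49$, or $\{\alpha^2,\beta^2\}$ is one of
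$$\{7,28\},\quad\{14,21\},\quad\{15,22\},\quad\{10,31\},\quad\{6,41\}.$$
Each of these pairs has sum at least 35 and product at least 196, so that $(\alpha+\beta)^2\ge63$.

Thus $\alpha+\beta\ge\tau_i$ on every edge, and Lemma 2 applies. All of the listed types occur in the box, since $b$ and $c$ can take any values in $[0,4]$. $\square$

We can now prove our main result.

**Theorem 1** *For $n\ge17$, the quadratic $f^*$ induces a facet of $QPB_n$, and this facet is a polytope.*

**Proof.** By Lemma 4, $f^*$ induces a polytopal face. Let $g$ be a quadratic that vanishes on the zero set. We must show that $g$ is a multiple of $f^*$.

First we check the conditions of Lemma 3, naming zeros by their triples $(a,b,c)$. Condition (i) is given by Lemma 4. For condition (ii), we use

$$\begin{aligned}&(1,3,4),\ (7,2,1),\ (8,1,1),\ (8,3,0)&&\text{for }A\text{ and }B,\\&(7,0,2),\ (7,2,1),\ (8,1,1),\ (8+\theta,0,1)&&\text{for }C.\end{aligned}$$

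Both quadruples are affinely independent, the second because $\theta\ne1$. For condition (iii), we use $(7,0,2)$ when both pairs lie in $C$, and $(7,2,1)$ otherwise.

Since $(u,v,c)$ is an invertible affine image of $(a,b,c)$, we can now write

$$g=P_0(u,v)+c\,P_1(u,v)+\delta c^2+m_A\phi_A+m_B\phi_B+m_C\phi_C,$$

with $P_0$ quadratic and $P_1$ affine.

Next we eliminate the terms in $c$. Zeros in the same row of the table in the statement of Lemma 4 share the values of $u$, $v$, $\phi_A$, $\phi_B$ and $\phi_C$. The third row contains three values of $c$, so $\delta=0$ and $P_1(0,1)=0$. The fourth and fifth rows each contain two values of $c$, so $P_1(1,1)=0$ and $P_1(8\theta-6,2-\theta)=0$. These three points are not collinear, and so $P_1\equiv0$.

The first four rows now show that $P_0$ vanishes on $\{0,1\}^2$. It is therefore a linear combination of $\binom u2$ and $\binom v2$. After subtracting a multiple of $f^*$ from $g$, we may assume that

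$$g=\lambda\tbinom v2+m_A\phi_A+m_B\phi_B+m_C\phi_C.$$

The last two rows give

$$\tfrac9{49}\lambda+\tfrac6{49}m_C=0,\qquad\tfrac{30}{49}\lambda+\tfrac6{49}m_C=0,$$

so $\lambda=m_C=0$. Finally, the fifth and sixth rows give $m_A=m_B=0$. $\square$

This facet differs from those of [5, Theorem 4] in two further ways. The inequality for $BQP_n$ that we started from does not induce a facet, since all of its tight points satisfy both $u(u-1)=0$ and $v(v-1)=0$. Also, the coefficients of the variables $y_{ii}$ are $8+2\sqrt7$, $4$ and $49$, so the facet is not induced by any rational inequality.

## 5 The Carathéodory Number

The faces constructed above yield the following.

**Theorem 2** *For $n\ge17$, we have $\kappa_n=N=n(n+3)/2$, and the points of $QPB_n$ that need $N$ extreme points form a set of positive volume. For $7\le n\le16$, we have $\kappa_n\in\{N-1,N\}$.*

**Proof.** The upper bound is in (1). The lower bounds follow from Lemma 1, applied to the faces in Theorem 1 and Proposition 1.

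Since $\mathcal S$ is compact, so is the set of convex combinations of at most $N-1$ of its points. Its complement $U$ in $QPB_n$ is thus relatively open, and it is non-empty for $n\ge17$. As $QPB_n$ is convex and full-dimensional, $U$ has positive volume. $\square$

The worst case is therefore not confined to discrete distributions. This can be stated in the language of numerical integration.

**Corollary 1** *Call a cubature rule* admissible *for a probability measure on $[0,1]^n$ if it has positive weights, has its nodes in the box, and integrates all quadratics exactly. Every such measure has an admissible rule with at most $N$ nodes. For $n\ge17$, there is a measure with a continuous, strictly positive density for which no admissible rule has fewer.*

**Proof.** An admissible rule is a representation of the vector of first and second moments as a convex combination of points of $\mathcal S$. So the first claim restates the upper bound in (1).

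For the second, take an atomic measure whose moment vector lies in the set $U$ above. Approximate it weakly by probability measures on the box with continuous, strictly positive densities. Their moment vectors eventually lie in $U$. $\square$

## 6 How Many Vertices?

We now compare polytopal faces with $BQP_n$ by their numbers of vertices. These vertices correspond to the optimal solutions of the associated quadratic program.

The matrix of $f^*$ is a rank-one positive semidefinite matrix minus a positive semidefinite matrix, so it has at most one positive eigenvalue. For quadratics of this kind, the largest number of vertices can be found exactly. Let

$$h(n)=n\binom{n-1}{\lfloor(n-1)/2\rfloor}.$$

O'Neil [12] showed that $h(n)$ is the largest number of edges of the box that one hyperplane can cut. We have $h(n+1)\ge2h(n)$, $h(6)=60$ and $h(7)=140$. So $h(n)>2^n$ precisely when $n\ge7$. The proof below adapts the chain-counting argument of Lubell [11].

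**Theorem 3** *Among the polytopal faces of $QPB_n$ induced by quadratics whose matrix has at most one positive eigenvalue, the largest number of vertices is $\max\{2^n,h(n)\}$.*

**Proof.** First we prove the upper bound. Let $f$ be such a quadratic, with matrix $Q$ and finite zero set $Z$.

At any zero, the principal submatrix of $Q$ on the fractional coordinates is positive semidefinite. It is also non-singular, since otherwise $Z$ would contain a line segment. So each zero has at most one fractional coordinate, and its index lies in $I=\{i:Q_{ii}>0\}$. If $I=\emptyset$, then $|Z|\le2^n$. Assume therefore that $r=|I|\ge1$.

Write $Q=ww^T-M$, with $M$ positive semidefinite. For $i\in I$ we have $w_i^2>M_{ii}$. By switching (replacing $x_i$ with $1-x_i$), we may assume that $w_i>0$ for all $i\in I$. Then

$$Q_{ij}\ge w_iw_j-\sqrt{M_{ii}M_{jj}}>0\qquad(i,j\in I).$$

Now fix binary values for the coordinates outside $I$, and consider the zeros in the resulting $r$-dimensional box. If two distinct zeros satisfied $x\le x'$, then $(x'-x)^TQ(x'-x)$ would be positive, and $f$ would be negative at their midpoint. Hence each monotone path along the edges, from the lowest vertex to the highest, contains at most one zero.

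Choose one of the $r!$ such paths uniformly at random. An edge whose lower end has $j$ ones lies on it with probability

$$\frac{j!\,(r-1-j)!}{r!}=\frac1{r\binom{r-1}j}\ge\frac1{h(r)}.$$

Every zero lies on some edge, so this box contains at most $h(r)$ zeros. Summing over the fixed coordinates gives $|Z|\le2^{n-r}h(r)\le h(n)$.

Next we show that both values are attained. The Boolean face has $2^n$ vertices. For $h(n)$, let $u=\sum_ix_i-\lfloor(n-1)/2\rfloor$, and apply Lemma 2 to $q=15\binom u2+1$ with all $\tau_i=2$. The zeros are the midpoints of the $h(n)$ edges leading from $u=0$ to $u=1$. The matrix of the resulting quadratic has diagonal entries $4$ and off-diagonal entries $15/2$, so it has one positive eigenvalue. $\square$

The facet in Theorem 1 comes within a constant factor of this bound. By the choice of $k$, it has $h(n-13)$ vertices of type $(9,\frac32,0)$, and $h(n)=\Theta(\sqrt n\,2^n)$. For all sufficiently large $n$, it therefore has more vertices than $BQP_n$.

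The eigenvalue restriction in Theorem 3 cannot be dropped. Adding copies of the last example on disjoint blocks of 15 variables gives $51480^{n/15}>2.06^n$ zeros whenever 15 divides $n$.

## 7 Concluding Remarks

For $n\ge17$, the Boolean face of Burer and Letchford can be improved as far as dimension allows, and the Carathéodory number of $QPB_n$ is as large as the Fenchel–Bunt theorem permits. In this respect the box behaves differently from the simplex.

We do not claim that 17 is the smallest possible threshold. Some restriction is needed in Theorem 1: a polytopal facet of $QPB_2$ would need five vertices, and Theorem 3 allows only four (a positive definite matrix gives at most one). It would be interesting to find the least $n\ge2$ for which a polytopal facet exists, and to determine $\kappa_n$ for the remaining small values of $n$. We also do not know whether the Fenchel–Bunt bound is attained on the box for moments of higher degree.
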